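# The Exact Price of Heavy Tails in Regression with Few Residual Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Huber regression has sub-Gaussian deviations under finite variance when the sample size $n$ is a large multiple of $d+z$, where $d$ is the dimension and $e^{-z}$ the failure probability. With Gaussian covariates and errors, least squares only needs $m=n-d-1$ to be large compared with $z$. We show that no estimator matches this under finite variance. We assume Gaussian covariates, errors independent of each other and of the covariates, $\log n\ll m\ll n$ and $1\ll z\ll m$. The minimax squared error then exceeds its Gaussian value by an explicit factor $\Lambda(u)$, where $u=2z\log(n/m)/m$. The factor is exact to first order for bounded $u$, and on the logarithmic scale as $u\to\infty$, where $\log\Lambda(u)\sim\sqrt{2u}$. The Gaussian rate is therefore attainable if and only if $m\gtrsim z\log(n/z)$. A trimmed estimator that uses neither the variance nor $z$ comes arbitrarily close to the bound. We also find the corresponding factor for Huber regression tuned by a censored moment equation. Its logarithm grows at least like $u$, and oracle tuning over a polynomial-size grid cannot lower this.

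**Keywords:** Heavy tails; Huber loss; Least trimmed squares; Minimax lower bound; Tuning parameters

## 1 Introduction

Since Catoni (2012), it has been known that a finite variance is enough to estimate a mean with Gaussian accuracy at high confidence. Even the leading constant can be preserved without knowing the variance (Lee and Valiant, 2022). For linear regression, Sun, Zhou and Fan (2020) and Wang, Zheng, Zhou and Zhou (2021) obtained sub-Gaussian bounds for the Huber estimator. Theorem 3 of the latter paper bounds the squared error by a multiple of $\sigma^2(d+z)/n$ with probability $1-2e^{-z}$, provided $n\ge c_2(d+z)$. That paper also proposes a censored moment equation for the robustification parameter, with a degrees-of-freedom correction $n-d$.

We ask how far the sample size requirement can be relaxed. Let the covariates be Gaussian and put $m=n-d-1$. With Gaussian errors, least squares has squared error $(1+o(1))\sigma^2n/m$ with probability $1-e^{-z}$ whenever $1\ll z\ll m\ll n$. One might hope that a robust estimator does as well under finite variance.

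The available lower bounds do not rule this out, because they are derived from Gaussian errors. In expectation, finite-variance errors are no harder than Gaussian ones (Mourtada, 2022). For quantiles of the loss, El Hanchi, Maddison and Erdogdu (2024) computed the exact minimax risk under Gaussian errors. They matched it up to a constant under finite variance, in sufficiently large samples. Tajdini et al. (2026) obtained minimax rates under weaker moments, again above a sample size threshold. The high-dimensional analysis of Huber's estimator by Donoho and Montanari (2015) concerns asymptotic variance under contamination rather than extreme quantiles.

This paper shows that Gaussian errors are not least favorable and computes the gap. Throughout, the covariates are Gaussian, the errors are independent of each other and of the covariates, $\log n\ll m\ll n$ and $1\ll z\ll m$.

First, we prove that every estimator loses an explicit factor, which diverges when $z\log(n/z)/m\to\infty$. This holds even for a known, symmetric error distribution. Secondly, we match the bound by least trimmed squares with a data-driven number of deletions. Thirdly, we determine the worst-case deviations of Huber regression tuned by the censored equation. When $m\gg\sqrt n$, the calibration of Wang et al. (2021) keeps the Gaussian rate exactly when $m\gtrsim\sqrt{nz}$. A different right-hand side extends this to the optimal range $m\gtrsim z\log(n/z)$. Beyond that range, Huber regression is not rate optimal, even with oracle tuning over a grid.

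Several ideas in the proofs come from other problems.

- Treating residuals as compressed measurements of the errors goes back to Candès and Tao (2005). The mean-shift form of robust regression is studied by She and Owen (2011).
- Layered signals and channel capacity were used for sparse recovery lower bounds by Do Ba et al. (2010) and Price and Woodruff (2011). Gilbert et al. (2013) considered small failure probabilities.
- Our outliers follow the geometric power allocation of sparse superposition codes (Joseph and Barron, 2014).
- The step from mutual information to squared error adapts the area-theorem argument of Reeves, Xu and Zadik (2019).

A related exponential growth of minimax risks occurs in ultra-high dimensional sparse regression (Verzelen, 2012). To our knowledge, neither the threshold nor the factors below were previously known.

Section 2 gives the minimax result and Section 3 treats Huber regression. Section 4 summarizes and states the limitations. All proofs are in the Appendix.

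## 2 Minimax deviations

### 2.1 Setting and motivation

Consider the model

$$Y_i=\beta_0^*+X_i^\intercal\beta^*+\varepsilon_i=Z_i^\intercal\theta^*+\varepsilon_i,\qquad i=1,\dots,n,$$

where $Z_i=(1,X_i^\intercal)^\intercal\in\mathbb R^{d+1}$. Let $\mathbf S=\mathbb E(Z_iZ_i^\intercal)$, write $\|\cdot\|$ for the Euclidean norm, and set

$$m=n-d-1,\qquad L=\log(n/m),\qquad k=\frac{m}{2L}.$$

**Condition A.** The $X_i$ are i.i.d. from a nondegenerate Gaussian law. The errors are independent of each other and of the covariates, with $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i^2\le\sigma^2$.

**Condition B.** As $n\to\infty$, we have $m/n\to0$, $m/\log n\to\infty$, $z\to\infty$ and $z/m\to0$.

Condition A is a special case of Condition 1 in Wang et al. (2021). Condition B implies $k\to\infty$ and $k=o(m)$. Define the *inflation factor* of an estimator by

$$\mathcal R(\widehat\theta)=\inf\Big\{r>0:\ \sup\mathbb P\Big(\|\mathbf S^{1/2}(\widehat\theta-\theta^*)\|^2>r\,\frac{\sigma^2n}{m}\Big)\le e^{-z}\Big\}.$$

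The supremum is over $\theta^*$ and all error laws allowed by Condition A. Let $\mathcal R^*=\inf_{\widehat\theta}\mathcal R(\widehat\theta)$, where the estimator may depend on $\sigma$, $z$ and the covariate law. If only $\mathcal N(0,\sigma^2)$ errors were allowed, both $\mathcal R^*$ and the factor of least squares would tend to one.

For $b_n\ge1$, write $a_n\mathrel{\dot\le}b_n$ if $\log a_n\le(1+o(1))\log b_n+o(1)$, and define $\dot\ge$ and $\doteq$ likewise. For bounded $b_n$, the relation $a_n\doteq b_n$ means $a_n/b_n\to1$.

Let $\mathbf Z$ be the design matrix and $\mathbf Z^+=(\mathbf Z^\intercal\mathbf Z)^{-1}\mathbf Z^\intercal$. The residual projection $\boldsymbol\Pi=\mathbf I-\mathbf Z\mathbf Z^+$ has rank $m$. The estimators we study subtract a vector $\widehat\mu$ of estimated outliers and then apply least squares:

$$\widehat\theta=\mathbf Z^+(Y-\widehat\mu),\qquad\text{so that}\qquad \widehat\theta-\theta^*=\mathbf Z^+(\varepsilon-\widehat\mu).\tag{1}$$

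Ties in the definition of $\widehat\mu$ are always broken by a measurable rule that uses the data only through $(\boldsymbol\Pi,\boldsymbol\Pi Y)$.

Informally, the outliers must be located from the $m$ linear measurements $\boldsymbol\Pi Y=\boldsymbol\Pi\varepsilon$. Locating one outlier takes about $L$ nats. An outlier carrying a fraction $s$ of the remaining sum of squares supplies about $ms/2$ nats. Outliers that each carry slightly less than a fraction $1/k$ should therefore stay hidden, however many there are. The cost of heavy tails then depends on how large such a geometric cascade can become with probability $e^{-z}$.

Two rate functions describe the answer. For $V\ge1$, let

$$\Psi(V)=\sup_{\alpha\ge0}\{D(\alpha V)-\alpha\},\qquad\Psi_{\rm H}(V)=\log V-1+\frac1V,$$

where $D(y)=\int_0^y t^{-1}\log(1+t)\,dt$. Denote their inverses by $\Lambda$ and $\Lambda_{\rm H}$.

**Proposition 1.** The functions $\Lambda$ and $\Lambda_{\rm H}$ are increasing bijections from $[0,\infty)$ onto $[1,\infty)$, with the following properties.

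(i) For $u>0$,

$$\Lambda(u)=\frac{e^\alpha-1}{\alpha},\qquad\text{where $\alpha>0$ solves}\quad\int_0^\alpha\Big(\frac{s}{1-e^{-s}}-1\Big)ds=u.\tag{2}$$

Moreover, $D(\alpha\Lambda(u))-\alpha=u$ and $\log\Lambda(u)\le\alpha\le2\sqrt u$.

(ii) Both $\log\Lambda$ and $\log\Lambda_{\rm H}$ are concave, and $\Lambda(u)<\Lambda_{\rm H}(u)$ for $u>0$.

(iii) As $u\to0$, $\Lambda(u)-1\sim\sqrt u$ and $\Lambda_{\rm H}(u)-1\sim\sqrt{2u}$. As $u\to\infty$, $\log\Lambda(u)\sim\sqrt{2u}$ and $\log\Lambda_{\rm H}(u)\sim u$.

### 2.2 A lower bound for all estimators

**Theorem 1.** Under Conditions A and B,

$$\mathcal R^*\mathrel{\dot\ge}\Lambda(z/k).$$

The bound already holds for i.i.d. errors from a single symmetric law, which depends on $(n,m,z,\sigma)$ and may be known to the estimator.

**Remark 1.** Take $z=m/\sqrt L$. Then $(n-d)/z\to\infty$, yet $\mathcal R^*\to\infty$. Hence there is no constant $C$ for which some estimator has squared error at most $C\sigma^2(d+z)/(n-d)$ with probability $1-e^{-z}$ whenever $n\ge d+Cz$. The obstruction does not come from skewness, heteroscedasticity or an unknown scale.

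### 2.3 A tuning-free estimator

Fix $\gamma\in(0,1)$, and put $k_\gamma=k/(1+\gamma)$ and $\bar k=\lfloor m/\sqrt L\rfloor$. Define $\widehat\theta^{\rm T}$ by (1) with

$$\widehat\mu\in\operatorname*{argmin}_{\|\mu\|_0\le\bar k}\ \|\boldsymbol\Pi(Y-\mu)\|^2\exp(\|\mu\|_0/k_\gamma).\tag{3}$$

In other words, we delete the set of $j\le\bar k$ observations that minimizes the logarithm of the residual sum of squares plus $j/k_\gamma$. This is least trimmed squares (Rousseeuw, 1984), with the trimming number chosen by a criterion of the kind used by Baraud, Giraud and Huet (2009) and She and Owen (2011). It involves neither $\sigma$ nor $z$.

Let $T_j(\varepsilon)$ be the sum of the $n-j$ smallest values of $\varepsilon_i^2$, and define

$$\Phi(\varepsilon)=\min_{0\le j\le\bar k}T_j(\varepsilon)\,e^{j/k_\gamma}.$$

**Proposition 2.** Assume Condition B and Gaussian covariates as in Condition A. For fixed $\gamma,\delta\in(0,1)$, there is $c>0$ such that, for all large $n$ and every deterministic $\varepsilon\in\mathbb R^n$,

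$$\|\mathbf S^{1/2}(\widehat\theta^{\rm T}-\theta^*)\|^2\le(1+\delta)\,\Phi(\varepsilon)/m$$

with probability at least $1-e^{-cm}$.

**Theorem 2.** Under Conditions A and B, $\mathcal R(\widehat\theta^{\rm T})\mathrel{\dot\le}\Lambda((1+\gamma)z/k)$.

Since $\gamma$ is arbitrary and $\log\Lambda$ is concave, Theorems 1 and 2 match. Also, $z/k=2z\log(n/z)/m+o(1)$ because $z=o(m)$. This gives our main conclusion.

**Corollary 1.** Under Conditions A and B,

$$\mathcal R^*\doteq\Lambda\Big(\frac{2z\log(n/m)}{m}\Big).$$

In particular, $\mathcal R^*\to1$ if and only if $z\log(n/z)=o(m)$, and $\mathcal R^*=O(1)$ if and only if $z\log(n/z)=O(m)$.

## 3 Data-adaptive Huber regression

### 3.1 The censored equation

Let $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$, applied coordinatewise to vectors. For a level $q>0$, consider the system

$$\sum_{i=1}^n\psi_\tau(Y_i-Z_i^\intercal\theta)Z_i=0,\qquad\frac1n\sum_{i=1}^n\frac{\psi_\tau^2(Y_i-Z_i^\intercal\theta)}{\tau^2}=\frac qm.\tag{4}$$

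The first equation defines the Huber estimator $\widehat\theta_\tau$. System (21) of Wang et al. (2021) is the case

$$q=m(n-d)(d+z)/n^2\sim m^2/n.\tag{5}$$

System (4) has a convex formulation. Given a Huber fit with residual vector $r$, put $\psi=\psi_\tau(r)$ and $\widehat\mu=r-\psi$. Then (1) holds, $\psi=\boldsymbol\Pi(Y-\widehat\mu)$, and $\psi/\tau$ is a subgradient of $\|\cdot\|_1$ at $\widehat\mu$. If the second equation of (4) also holds, these are the optimality conditions for

$$\widehat\mu\in\operatorname*{argmin}_{\mu\in\mathbb R^n}F_q(\mu),\qquad F_q(\mu)=\sqrt{n/m}\,\|\boldsymbol\Pi(Y-\mu)\|+q^{-1/2}\|\mu\|_1.\tag{6}$$

Conversely, a minimizer with $\boldsymbol\Pi(Y-\widehat\mu)\ne0$ yields a solution of (4). Problem (6) is Huber's (1981) joint estimation of regression and scale, written as a square-root Lasso (Belloni, Chernozhukov and Wang, 2011); see also Minsker, Ndaoud and Wang (2022). We define $\widehat\theta^{(q)}$ by (1) and (6), which also covers the degenerate case $\tau=0$.

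**Theorem 3.** Assume Conditions A and B. If $q\to\infty$ and $q\le k/(1+\gamma)$ for a fixed $\gamma\in(0,1)$, then

$$\mathcal R(\widehat\theta^{(q)})\doteq\Lambda_{\rm H}(z/q).$$

**Remark 2.** Two choices of $q$ are of particular interest.

(i) If $m/\sqrt n\to\infty$, the level (5) has inflation factor $\doteq\Lambda_{\rm H}(zn/m^2)$. This is bounded if and only if $\sqrt{nz}=O(m)$. There is no conflict with Wang et al. (2021), who designed this level for $d\ll n$.

(ii) The choice $q=k/(1+\gamma)$ gives the equation

$$\frac1n\sum_{i=1}^n\frac{\min\{(Y_i-Z_i^\intercal\theta)^2,\tau^2\}}{\tau^2}=\frac1{2(1+\gamma)\log(n/m)}.\tag{7}$$

It involves neither $\sigma$ nor $z$. Its inflation factor is bounded whenever $\mathcal R^*$ is bounded, and tends to one whenever $\mathcal R^*$ does.

For example, let $m\sim n^{3/4}$ and $z=n^{3/5}$. The inflation factor is then $\exp\{(1+o(1))n^{1/10}\}$ under (5), and $1+o(1)$ under (7).

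### 3.2 Other tuning rules

Theorem 3 leaves a gap between $\Lambda_{\rm H}$ and $\Lambda$. The next result shows that the gap persists for a wide class of tuning rules.

**Theorem 4.** Assume Conditions A and B. Let $\mathcal T$ be a list of $e^{o(m)}$ positive values, each a measurable function of $(\boldsymbol\Pi,\varepsilon)$. Let $\widehat\tau\in\mathcal T$ be selected in any way, possibly using $\theta^*$. Then

$$\mathcal R(\widehat\theta_{\widehat\tau})\mathrel{\dot\ge}\Lambda_{\rm H}(z/k).$$

The theorem covers cross-validation, Lepski's method and oracle selection over any deterministic grid of polynomial size. It also covers every rule computed from $\boldsymbol\Pi$ and the residuals of Huber fits.

The gap is substantial at moderate values of $z/k$. Numerically, $\Lambda(1)\approx2.86$ against $\Lambda_{\rm H}(1)\approx6.31$, and $\Lambda(5)\approx11.6$ against $\Lambda_{\rm H}(5)\approx402$. When $z/k\to\infty$, the ratio $\mathcal R(\widehat\theta_{\widehat\tau})/\mathcal R^*$ diverges.

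## 4 Summary

Under Conditions A and B, the inflation factors are as follows, in the sense of $\doteq$.

| Procedure | Inflation factor | Bounded if and only if |
|---|---|---|
| Minimax | $\Lambda(z/k)$ | $m\gtrsim z\log(n/z)$ |
| Huber, calibrated by (7) | $\Lambda_{\rm H}((1+\gamma)z/k)$ | $m\gtrsim z\log(n/z)$ |
| Huber, calibrated by (5), with $m\gg\sqrt n$ | $\Lambda_{\rm H}(zn/m^2)$ | $m\gtrsim\sqrt{nz}$ |

The lower bounds carry over to any larger model, including one with heteroscedastic errors. Our upper bounds use Gaussian covariates and their independence from the errors, and we have not proved them without these assumptions. The estimator (3) requires a combinatorial search. We do not know whether a polynomial-time procedure can improve on $\Lambda_{\rm H}$.

## References

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *The Annals of Statistics*, 37, 630–672.

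Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 791–806.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51, 4203–4215.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré B*, 48, 1148–1185.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 60–65.

Do Ba, K., Indyk, P., Price, E. and Woodruff, D. P. (2010). Lower bounds for sparse recovery. *SODA*. arXiv:1106.0365.

Donoho, D. L. and Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

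Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22, 1–53.

El Hanchi, A., Maddison, C. J. and Erdogdu, M. A. (2024). Minimax linear regression under the quantile risk. *COLT*. arXiv:2406.12145.

Gilbert, A. C., Ngo, H. Q., Porat, E., Rudra, A. and Strauss, M. J. (2013). $\ell_2/\ell_2$-foreach sparse recovery with low risk. arXiv:1304.6232.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 85–96.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53, 217–288.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Transactions on Information Theory*, 60, 919–942.

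Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS 2021*. arXiv:2011.08384.

Minsker, S., Ndaoud, M. and Wang, L. (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50, 2157–2178.

Price, E. and Woodruff, D. P. (2011). $(1+\epsilon)$-approximate sparse recovery. arXiv:1110.4414.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2241–2259.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79, 871–880.

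She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association*, 106, 626–639.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, 115, 254–265.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6, 38–90.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statistica Sinica*, 31, 2153–2177. (Numbering refers to the preprint version.)

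# Appendix

## A Preliminaries

An invertible affine change of the covariates preserves the loss and $\boldsymbol\Pi$. We may therefore take $X_i\sim\mathcal N(0,\mathbf I_d)$, so that $\mathbf S=\mathbf I$. By scaling, we take $\sigma=1$. Write

$$\mathbf Z=(\mathbf 1,\mathbf X),\qquad\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\intercal/n,\qquad\mathbf B=\sqrt{n/m}\,\boldsymbol\Pi.$$

For a vector $x$, let $\bar x$ be its average and let $x_H$ be $x$ with the coordinates outside $H$ set to zero.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cm}$ for all large $n$. Here $c>0$ and the threshold for $n$ depend only on fixed constants and on the sequences bounding the dimensions. They do not depend on the particular vectors or subspaces involved, so such statements may be applied conditionally on $\varepsilon$. Note that $e^{-cm}=o(e^{-z})$.

### A.1 Standard facts

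Below, $\mathbf G$ is a $p\times j$ matrix with i.i.d. standard normal entries.

**(F1)** If $j\le p$, the singular values of $\mathbf G$ lie in $[\sqrt p-\sqrt j-t,\sqrt p+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**(F2)** If $p\ge j+4$ and $0<t\le1$, then $\mathbb P\{s_{\min}(\mathbf G)\le t(p-j+1)/(e\sqrt p)\}\le t^{p-j+1}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

**(F3)** Let $\mathbf P$ project onto a uniformly random subspace of $\mathbb R^m$ of codimension $j$, where $1\le j<m$. For a unit vector $y$, $\mathbb P(\|\mathbf Py\|\le t)\le(em/j)^{j/2}t^{m-j}$. This follows from Lemma 2.2(a) of Dasgupta and Gupta (2003).

**(F4)** Let $f$ be continuous, and let $g\in\mathbb R^j$ and $h\in\mathbb R^p$ be independent standard normal vectors. Gordon's inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015), states that

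$$\mathbb P\Big[\min_{\|x\|=1}\{\|\mathbf Gx\|+f(x)\}<t\Big]\le2\,\mathbb P\Big[\min_{\|x\|=1}\{\|h\|+\langle g,x\rangle+f(x)\}\le t\Big].$$

**(F5)** Take $n\ge\max(8/\pi_0,m+1)$ i.i.d. points in $\mathbb R^m$. The probability that some halfspace of measure greater than $\pi_0$ contains none of them is at most $2\{2en/(m+1)\}^{m+1}2^{-n\pi_0/2}$ (Blumer et al., 1989).

### A.2 The design

The projection $\boldsymbol\Pi$ has the same law as the projection onto the row space of $\mathbf A\mathbf C$, where $\mathbf A$ is an $m\times n$ standard Gaussian matrix. We use this representation for statements about $\boldsymbol\Pi$ alone. By (F1), the singular values of $\mathbf A\mathbf C$ are w.o.p. $(1+o(1))\sqrt n$. Hence

$$\|\mathbf Bx\|=(1+o(1))\,\|\mathbf A\mathbf Cx\|/\sqrt m\quad\text{uniformly in }x\in\mathbb R^n.\tag{8}$$

**Lemma 1.** Fix $\eta\in(0,1)$.

(i) If $x$ is a measurable function of $(\boldsymbol\Pi,\varepsilon)$, then w.o.p., conditionally on $(\boldsymbol\Pi,\varepsilon)$,

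$$(1-\eta)(\|\mathbf Cx\|^2-\|\boldsymbol\Pi x\|^2)\le m\|\mathbf Z^+x\|^2\le(1+\eta)\|x\|^2.$$

(ii) If $W$ is a deterministic subspace of dimension $o(m)$, then w.o.p. $\|\mathbf Bx\|^2\le(1+\eta)\|x\|^2$ for all $x\in W$.

*Proof.* Let $\mathbf M=\mathbf X^\intercal\mathbf C\mathbf X$ and $\mathbf U=\mathbf C\mathbf X\mathbf M^{-1/2}$. The Wishart matrix $\mathbf M$, the frame $\mathbf U$ and the mean $\bar X\sim\mathcal N(0,\mathbf I_d/n)$ are independent, and $\boldsymbol\Pi=\mathbf C-\mathbf U\mathbf U^\intercal$.

The vector $\mathbf Z^+x$ has slope $\Delta=\mathbf M^{-1/2}\mathbf U^\intercal x$ and intercept $\bar x-\bar X^\intercal\Delta$. Given $(\mathbf U,\varepsilon)$, the quantity $\|\Delta\|^2$ is distributed as $\|\mathbf U^\intercal x\|^2/\chi^2_{m+1}$, and $\|\mathbf U^\intercal x\|^2=\|\mathbf Cx\|^2-\|\boldsymbol\Pi x\|^2$. Also $\bar x^2\le\|x\|^2/n$, and w.o.p. $|\bar X^\intercal\Delta|\le\sqrt{m/n}\,\|\Delta\|$. Concentration of $\chi^2_{m+1}$ proves (i).

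Part (ii) follows from (8) and (F1), applied to $\mathbf A$ on $\mathbf CW$. □

The next lemma gives sharp-constant forms of inequalities of Gluskin (1989) and Raskutti, Wainwright and Yu (2010). The quantity $k$ appearing in it is the sparse limit of the threshold of Donoho and Tanner (2009).

**Lemma 2.** Fix $\eta\in(0,1)$.

(i) W.o.p., $(m/n)\|v\|^2\le(1+\eta)k\|v\|_\infty^2$ for every $v$ in the range of $\boldsymbol\Pi$.

(ii) Let $H$ be a deterministic set with $|H|=o(m)$, and let $b$ be a deterministic vector supported on $H^c$. W.o.p., for all $x\in\mathbb R^n$,

$$\|\mathbf Bx\|+\frac{1+\eta}{\sqrt k}\|x_{H^c}-b\|_1\ge(1-\eta)\|x\|-\eta\|b\|-\frac{3|\mathbf 1^\intercal b|}{\sqrt n}.\tag{9}$$

*Proof of (i).* By homogeneity, take $v=\mathbf C\mathbf A^\intercal y$ with $\|y\|=1$, so that $\|v\|^2\le(1+o(1))n$. Let $t=\{2(1-\eta/4)L\}^{1/2}$. For large $n$, each halfspace $\{a:\langle a,y\rangle\ge t\}$ has Gaussian measure greater than $\pi_0=(m/n)^{1-\eta/8}$.

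Since $n\pi_0/(mL)\to\infty$, (F5) shows that w.o.p. every such halfspace contains a column of $\mathbf A$. The average column has norm at most $2\sqrt{m/n}$ w.o.p. Thus $\|v\|_\infty\ge t-o(1)$ uniformly in $y$, which gives (i).

*Proof of (ii).* Put $t=\sqrt{2L}=\sqrt{m/k}$ and $\eta'=\eta/2$, and define the seminorm

$$f(x)=\min_{s\in\mathbb R}\big\{t\|x_{H^c}-sb\|_1+\eta'\sqrt m\,|s|\,\|b\|\big\}.$$

For $g\sim\mathcal N(0,\mathbf I_n)$, let $g'$ have coordinates $(|g_i|-t)_+$. For unit $x$ and any $s$, decompose $x=x_H+sb+(x_{H^c}-sb)$ to get

$$|\langle g,x\rangle|\le\|g_H\|+|s||\langle g,b\rangle|+t\|x_{H^c}-sb\|_1+\|g'\|(1+|s|\|b\|).$$

We have $\mathbb E\|g'\|^2\le4nt^{-3}e^{-t^2/2}=o(m)$. By Gaussian concentration, the following hold w.o.p.:

- $\|g_H\|$ and $\|g'\|$ are at most $\eta'\sqrt m/4$;
- $|\langle g,b\rangle|\le\eta'\sqrt m\|b\|/4$;
- $\|h\|\ge(1-\eta'/4)\sqrt m$, where $h\sim\mathcal N(0,\mathbf I_m)$.

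Hence (F4) and homogeneity give, w.o.p., $\|\mathbf Ax\|+f(x)\ge(1-\eta')\sqrt m\|x\|$ for all $x$. We bound $f(x)$ by taking $s=1$.

Next, w.o.p. $\|\mathbf A\mathbf 1\|\le2\sqrt{mn}$, so $\|\mathbf A\mathbf Cx\|\ge\|\mathbf Ax\|-2\sqrt{m/n}\,|\mathbf 1^\intercal x|$. Finally,

$$|\mathbf 1^\intercal x|\le\sqrt{|H|}\,\|x\|+|\mathbf 1^\intercal b|+\|x_{H^c}-b\|_1.$$

Since $|H|=o(n)$ and $k=o(n)$, combining these bounds with (8) proves (9). □

### A.3 Outlier counts

**Lemma 3.** Let $p$ and $M$ be positive integers with $N=pM\le n/2$, and let $y_1,\dots,y_M\ge1$. Suppose that each of $n$ observations independently falls in class $l$ with probability $p/(ny_l)$, and otherwise in no class. The probability that every class receives exactly $p$ observations is at least

$$\exp\Big\{-p\sum_{l=1}^M\Psi_{\rm H}(y_l)-M\log(3p)-2N^2/n\Big\}.$$

*Proof.* Let $\pi_0=\sum_lp/(ny_l)\le N/n$. The probability equals

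$$\frac{n!}{(n-N)!\,n^N}\,(1-\pi_0)^{n-N}\prod_{l=1}^M\frac{(p/y_l)^p}{p!}.$$

The first factor is at least $(1-N/n)^N\ge e^{-2N^2/n}$. The second is at least $\exp\{-(n-N)\pi_0/(1-\pi_0)\}\ge e^{-n\pi_0}$. Now use $p!\le3p(p/e)^p$. □

## B Proofs of Results in Section 2

### B.1 Proof of Proposition 1

For $V>1$, the derivative of $D(\alpha V)-\alpha$ is $\alpha^{-1}\log(1+\alpha V)-1$. It decreases in $\alpha$ and vanishes when $V=(e^\alpha-1)/\alpha$. Substituting $t=e^s-1$ gives

$$D(e^\alpha-1)=\int_0^\alpha\frac{s}{1-e^{-s}}\,ds.$$

This proves (2) and shows that $\Psi$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$. The same is clear for $\Psi_{\rm H}$. The inequalities in (i) follow from $e^\alpha-1\le\alpha e^\alpha$ and $s/(1-e^{-s})\ge1+s/2$.

The function $v\mapsto D(\alpha e^v)$ is convex. Hence so is $v\mapsto\Psi(e^v)$, and its inverse $\log\Lambda$ is concave. Likewise, $\Psi_{\rm H}(e^v)=v-1+e^{-v}$ is convex. Next, $\Psi_{\rm H}(V)=\max_{\alpha\ge0}\{\log(1+\alpha V)-\alpha\}$ and $D(y)>\log(1+y)$ for $y>0$. Thus $\Psi>\Psi_{\rm H}$ on $(1,\infty)$, which proves (ii).

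In (2), $u\sim\alpha^2/4$ as $\alpha\to0$ and $u\sim\alpha^2/2$ as $\alpha\to\infty$. These relations and the formula for $\Psi_{\rm H}$ give (iii). □

We will use the following consequence of concavity. For $f=\log\Lambda$ or $f=\log\Lambda_{\rm H}$,

$$f(cu+u')\le cf(u)+f(u')\qquad(c\ge1,\ u,u'\ge0).\tag{10}$$

### B.2 Proof of Theorem 1

Fix $\eta\in(0,1/10)$; constants may depend on $\eta$. By passing to subsequences, we may assume that $z/k$ either stays bounded away from zero or tends to zero. We treat the first case now and the second at the end.

**Step 1 (The error law).** Let $u=z/\{(1+3\eta)k\}$ and $V=\Lambda(u)$, and take $\alpha$ from (2), so that $\log(1+\alpha V)=\alpha$. Let $M$ be the least integer with $V_0:=V(1+\eta)^{-M}\le\eta$. Put

$$V_l=V_0(1+\eta)^l,\qquad p=\lceil\eta(1+\eta)k\rceil,\qquad N=pM.$$

By Proposition 1, $M=O(\sqrt{z/k})$ and $N=O(\sqrt{zk})=o(m)$.

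Take i.i.d. errors $\varepsilon_i=\sqrt{V_0}\,g_i+\xi_i$. Here $g_i$ is standard normal, and $\xi_i$ is symmetric and independent of $g_i$, with

$$\mathbb P\{\xi_i^2=n(V_l-V_{l-1})/p\}=\frac{p}{n(1+\alpha V_{l-1})},\qquad l=1,\dots,M,$$

and $\xi_i=0$ otherwise. Then

$$\mathbb E\varepsilon_i^2=V_0+\sum_{l=1}^M\frac{V_l-V_{l-1}}{1+\alpha V_{l-1}}\le\eta+(1+\eta)\int_0^V\frac{dy}{1+\alpha y}=1+2\eta.\tag{11}$$

We rescale to variance at most one at the end.

Let $\mathcal A$ be the event that each of the $M$ magnitudes occurs exactly $p$ times. By monotonicity of $\Psi_{\rm H}$,

$$\log(1+\eta)\sum_{l=1}^M\Psi_{\rm H}(1+\alpha V_{l-1})\le\int_0^V\Psi_{\rm H}(1+\alpha y)\frac{dy}y=D(\alpha V)-\log(1+\alpha V)=u.$$

For large $n$, $p/\log(1+\eta)\le(1+2\eta)k$. Also $M\log(3p)+2N^2/n=o(z)$. Lemma 3 therefore gives

$$\mathbb P(\mathcal A)\ge e^{-(1-\eta/2)z}.\tag{12}$$

In Steps 2–4, all probabilities and expectations are conditional on $\mathcal A$. Then $\xi$ has $N$ nonzero entries, with fixed magnitudes $a_1\le\dots\le a_N$, uniformly random distinct positions and independent signs. Moreover, $\operatorname{Cov}(\varepsilon)=V\mathbf I$.

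Put $Q_j=nV_0+\sum_{i\le j}a_i^2$ and $s_j=a_j^2/Q_j$, so that $Q_N=nV$. By construction, $\eta/\{(1+\eta)p\}\le s_j\le\eta/p$. For large $n$, it follows that

$$\frac1{2k}\le s_j\le\frac1{(1+\eta)k}.\tag{13}$$

**Step 2 (Information in slightly more measurements).** Let $m'=\lfloor(1+\eta)m\rfloor$, and let $\mathbf G$ be an independent $m'\times n$ standard Gaussian matrix. We claim that the conditional mutual information satisfies

$$\mathcal I:=I(\xi;\mathbf G\varepsilon\mid\mathbf G)\ge(1-o(1))\frac{m'}2\log\frac V{V_0}.\tag{14}$$

Fix $\delta\in(0,1)$ and put $n_j=\lceil\exp\{(1-\delta)m's_j/2\}\rceil$. By (13), $L\le m's_j\le2L$. Hence $\min_jn_j\to\infty$ and $\sum_jn_j\le2m(n/m)^{1-\delta}\le n$.

We may thus generate the positions in two stages. First draw uniformly random disjoint blocks of sizes $n_1,\dots,n_N$. Then draw the position $\iota_j$ of the $j$th outlier uniformly from block $j$. Let $\Gamma$ denote the blocks and the signs. Given $\xi$, these auxiliary variables are independent of $(\mathbf G,\mathbf G\varepsilon)$. The chain rule gives

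$$\mathcal I\ge\sum_{j=1}^NI(\iota_j;\mathbf G\varepsilon\mid\mathbf G,\Gamma,\iota_{j+1},\dots,\iota_N).\tag{15}$$

In the $j$th term we can compute $y=\mathbf Gx$, where $x$ is $\varepsilon$ with outliers $j+1,\dots,N$ subtracted. By Gaussian conditioning on $\mathbf Gx$, we may write

$$\frac{\mathbf G^\intercal y}{\|y\|}=h+\frac{\|y\|-\langle h,x\rangle}{\|x\|^2}\,x,$$

with $h\sim\mathcal N(0,\mathbf I_n)$ independent of $(g,\Gamma,\iota_1,\dots,\iota_N,y)$. Here $\|y\|^2/\|x\|^2\sim\chi^2_{m'}$ and $\|x\|^2/Q_j=1+O_P(n^{-1/2})$. The scalar multiplying $x$ is therefore $(1+o_P(1))\sqrt{m'/Q_j}$, uniformly in $j$.

Since $m'V_0/Q_j\le m'/n\to0$, the coordinate $\iota_j$ of this vector has absolute value $(1+o_P(1))\sqrt{m's_j}$. The other coordinates in block $j$ contain no outlier, and their largest absolute value is at most

$$(1+o_P(1))\sqrt{2\log n_j}=(1+o_P(1))\sqrt{(1-\delta)m's_j}.$$

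Choosing the largest coordinate in absolute value thus recovers $\iota_j$ with probability $1-o(1)$, uniformly in $j$. By Fano's inequality, the $j$th term of (15) is at least $(1-o(1))(1-\delta)m's_j/2$.

Finally, $s_j=(1+o(1))\log(Q_j/Q_{j-1})$ uniformly in $j$. Summing over $j$ and letting $\delta\downarrow0$ proves (14).

**Step 3 (Bayes risk).** Set $\beta_0^*=0$ and draw $\beta\sim\mathcal N(0,\omega^2\mathbf I_d)$ independently. Let

$$\mathsf B_\omega=\mathbb E\|\beta-\mathbb E(\beta\mid Y,\mathbf X)\|^2.$$

Put $r=m'-(n-d)\sim\eta m$. Split $\beta=(\beta_1,\beta_2)$ and $\mathbf X=(\mathbf X_1,\mathbf X_2)$, with $\beta_1\in\mathbb R^r$. Writing $\mathsf h$ for differential entropy,

$$\mathsf h(\beta_1\mid Y,\mathbf X)=\frac r2\log(2\pi e\omega^2)+\mathsf h(Y\mid\beta_1,\mathbf X)-\mathsf h(Y\mid\mathbf X).\tag{16}$$

The orthogonal complement of the column space of $\mathbf X_2$ is a uniformly random subspace of dimension $m'$. The component of $\mathbf X_2\beta_2+\varepsilon$ in this subspace therefore has conditional entropy $\frac{m'}2\log(2\pi eV_0)+\mathcal I$. For the remaining component, conditioning further on $\varepsilon$ can only reduce entropy. Thus

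$$\mathsf h(Y\mid\beta_1,\mathbf X)\ge\frac{m'}2\log(2\pi eV_0)+\mathcal I+\frac12\mathbb E\log\det(2\pi e\omega^2\mathbf X_2^\intercal\mathbf X_2).$$

The Gaussian maximum-entropy bound, with covariance $\omega^2\mathbf X\mathbf X^\intercal+V\mathbf I$, gives

$$\mathsf h(Y\mid\mathbf X)\le\frac{n-d}2\log(2\pi eV)+\frac12\mathbb E\log\det(2\pi e\omega^2\mathbf X^\intercal\mathbf X)+\frac{V\,\mathbb E\operatorname{tr}(\mathbf X^\intercal\mathbf X)^{-1}}{2\omega^2}.$$

The last term vanishes as $\omega\to\infty$ with $n$ fixed.

The ratio $\det(\mathbf X^\intercal\mathbf X)/\det(\mathbf X_2^\intercal\mathbf X_2)$ is a product of $r$ chi-squared variables, each with at most $m'$ degrees of freedom. Its expected logarithm is thus at most $r\log m'$. By exchangeability of the coordinates and maximum entropy,

$$\mathsf h(\beta_1\mid Y,\mathbf X)\le\frac r2\log(2\pi e\,\mathsf B_\omega/d).$$

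Substituting these bounds and (14) into (16) yields

$$\liminf_{\omega\to\infty}\mathsf B_\omega\ge\frac{dV}{m'}\exp\Big\{\frac{2\mathcal I-m'\log(V/V_0)}r\Big\}\ge\frac{dV}{m'}\Big(\frac V{V_0}\Big)^{-o(1)}.\tag{17}$$

**Step 4 (From risk to deviations).** Suppose that, before conditioning on $\mathcal A$, an estimator satisfies $\|\widehat\beta-\beta\|\le\rho$ with probability at least $1-e^{-z}$ for every $\beta$. By (12), its conditional failure probability $\pi_0$ is at most $e^{-\eta z/2}$.

Let $\widetilde\beta$ be the least squares estimator without intercept, and let $\Delta=\widetilde\beta-\beta$. As in Lemma 1, given $\varepsilon$, the quantity $\|\Delta\|^2$ is stochastically at most $\|\varepsilon\|^2/\chi^2_{n-d+1}$. Hence $\mathbb E\|\Delta\|^4\le2(nV/m)^2$ for large $n$.

Project $\widehat\beta$ onto the ball of radius $R$ around $\widetilde\beta$. If $\|\Delta\|\le R$, the error of the projection is at most $\min(\|\widehat\beta-\beta\|,2R)$. Otherwise it is at most $2\|\Delta\|$. Therefore

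$$\mathsf B_\omega\le\rho^2+\inf_{R>0}\big(4R^2\pi_0+4R^{-2}\mathbb E\|\Delta\|^4\big)\le\rho^2+12e^{-\eta z/4}\,nV/m.$$

Since $\log(V/V_0)=O(\sqrt{z/k})=o(z)$, the last term is negligible compared with (17). Using $V_0\ge\eta/2$ and rescaling by (11), we obtain

$$\mathcal R^*\ge(1-o(1))\frac{V^{1-o(1)}}{(1+\eta)(1+2\eta)}.$$

By (10), $\log V\ge\log\Lambda(z/k)/(1+3\eta)$. Letting $\eta$ tend to zero sufficiently slowly proves the theorem in this case.

If $z/k\to0$, use standard normal errors instead. Steps 3 and 4 apply with $V=V_0=1$, $\xi=0$, $\mathcal I=0$ and $\mathbb P(\mathcal A)=1$. They give $\mathcal R^*\ge1-o(1)$, as required. □

### B.3 Proof of Proposition 2

The following lemma controls the gain from deleting observations that are not outliers.

**Lemma 4.** Let $W\subset\mathbf 1^\perp$ be a deterministic subspace of dimension $o(m)$. For each $J\subset\{1,\dots,n\}$ with $|J|\le\bar k$, let $U_J\subset\mathbf 1^\perp\cap W^\perp$ be a deterministic subspace of dimension at most $|J|$. Fix $\gamma,\eta,\zeta\in(0,1)$. W.o.p., for all such $J$, all $w\in W$ and all $v\in U_J$,

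$$e^{(1+\gamma/2)|J|/k}\|\mathbf B(w+v)\|^2\ge\max\{(1-\eta)\|w\|^2,\ \|v\|^2/10\},\tag{18}$$

and

$$\|\mathbf B(w+v)\|\ge(1-2\sqrt\zeta)\|w+v\|\qquad\text{if }|J|\le\zeta k.\tag{19}$$

*Proof.* By (8), it suffices to work with $\mathbf A/\sqrt m$ and slightly better constants. The restrictions of $\mathbf A$ to $W$ and to $U_J$ are independent. The case $U_J=\{0\}$ follows from (F1).

Uniformly in $j\le\bar k$, we have $\binom nj\le e^{jL+o(m)}$. Put $t_j=\exp\{-(1+\gamma/2)j/(2k)\}$. Since $L=m/(2k)$,

$$\sum_{j\le\bar k}\binom nj t_j^{\,m-o(m)}\le e^{o(m)}.\tag{20}$$

Fix $J$ with $|J|=j$. Projecting orthogonally to $\mathbf AW$ gives $\|\mathbf A(w+v)\|\ge s_{\min}(\mathbf G)\|v\|$, where $\mathbf G$ is Gaussian with $m-o(m)$ rows and at most $j$ columns. By (F2),

$$s_{\min}(\mathbf G)\ge(1-o(1))\,0.9\,t_j\sqrt m/e$$

outside an event of probability at most $(0.9t_j)^{m-o(m)}$. Since $0.81/e^2>1/10$, a union bound using (20) proves the part of (18) involving $v$.

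For the other part, let $\mathbf P$ project orthogonally to $\mathbf AU_J$, so that $\|\mathbf A(w+v)\|\ge\|\mathbf P\mathbf Aw\|$. Put $\eta'=\eta/8$ and $t=(1-\eta')t_j$. Given $\mathbf AW$, take an $\eta't$-net of its unit sphere with at most $\{3/(\eta't)\}^{\dim W}$ points. By (F3), outside an event of probability at most $e^{o(m)}t^{m-o(m)}$,

$$\|\mathbf Py\|\ge(1-\eta')t\|y\|\qquad\text{for all }y\in\mathbf AW.$$

By (20), this holds w.o.p. for all $J$ simultaneously. By (F1), w.o.p. $\|\mathbf Aw\|\ge(1-\eta')\sqrt m\|w\|$ on $W$. As $(1-\eta')^6>1-\eta$, (18) follows.

Finally, at most $e^{\zeta m/2+o(m)}$ sets have $|J|\le\zeta k$. Applying (F1) on each $W+U_J$ with $t=1.5\sqrt{\zeta m}$ proves (19). □

We now prove the proposition. Let $\eta$ be small, and write $\Phi=\Phi(\varepsilon)$.

**Step 1 (Centering).** Let $K=\lfloor m/L^{1/4}\rfloor$, so that $\bar k=o(K)$ and $K=o(m)$. Choose $c_0\in\mathbb R$ and a set $H$ of size $K$ to minimize $\|(\varepsilon-c_0\mathbf 1)_{H^c}\|$. Put $\widetilde\varepsilon=\varepsilon-c_0\mathbf 1$ and $b=\widetilde\varepsilon_{H^c}$.

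By optimality, $\mathbf 1^\intercal b=0$, the set $H$ indexes the $K$ largest values of $|\widetilde\varepsilon_i|$, and $\|b\|^2\le T_K(\varepsilon)\le\Phi$. At least $n-2K$ indices lie outside both $H$ and the set of the $K$ largest $|\varepsilon_i|$. The triangle inequality on these indices gives

$$|c_0|\sqrt{n-2K}\le2\sqrt\Phi.\tag{21}$$

Let $W_1$ be spanned by $\mathbf 1$, $b$ and the coordinate vectors indexed by $H$, and let $W=W_1\cap\mathbf 1^\perp$. Let $U_J$ be the projection onto $W_1^\perp$ of the vectors supported on $J$.

We work on the event of Lemma 4 with $\zeta=5\eta/\gamma$. We also assume the event of Lemma 1(ii) for the span of $W_1$ and the trimmed error vector that attains $\Phi$.

**Step 2 (Few deletions fall outside $H$).** Split the support of $\widehat\mu$ into $I\subset H$ and $J\subset H^c$. Put

$$x=\widetilde\varepsilon-\widehat\mu,\qquad y=\widetilde\varepsilon_{I^c}\in W_1,\qquad T=\|y\|^2\ge\|b\|^2.$$

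Comparing $\widehat\mu$ with $\mu=\widetilde\varepsilon_I$ in (3) gives

$$e^{(1+\gamma)|J|/k}\|\mathbf Bx\|^2\le\|\mathbf By\|^2\le(1+\eta)T.\tag{22}$$

Write $\mathbf Cx=w+v$ with $w\in W$ and $v\in U_J$. By (18) and (22), $\|\mathbf Cx\|^2=O(T)$. Since $x-b$ is supported on $H\cup J$ and $\mathbf 1^\intercal b=0$,

$$\sqrt n\,|\bar x|\le\sqrt{2K/n}\,(\|x\|+\sqrt T).$$

It follows that $\|x\|^2=O(T)$, $n\bar x^2=o(T)$ and $\|\widehat\mu_J\|\le\|x\|+\|b\|=O(\sqrt T)$. If $T=0$, then $x=0$ and (23) below is trivial. So assume $T>0$.

The set $H\setminus I$ has at least $K-\bar k$ elements, so $\|b\|_\infty^2\le T/(K-\bar k)$. Hence

$$|\langle b,\widehat\mu_J\rangle|\le\sqrt{\bar k}\,\|b\|_\infty\|\widehat\mu_J\|=o(T),$$

and $\langle x,y\rangle=T-\langle b,\widehat\mu_J\rangle=(1+o(1))T$. The projection of $x$ onto $W_1$ thus has squared norm at least $(1-o(1))T$. Subtracting $n\bar x^2$ gives $\|w\|^2\ge(1-o(1))T$.

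Now (18) and (22) imply

$$e^{\gamma|J|/(2k)}\le\frac{1+\eta}{1-\eta}+o(1),$$

so that $|J|\le\zeta k$.

**Step 3 (Conclusion).** Step 2 shows that $\|x\|^2=(1+o(1))\|\mathbf Cx\|^2$. Comparing $\widehat\mu$ in (3) with the trimming that attains $\Phi$ gives $\|\mathbf Bx\|^2\le(1+\eta)\Phi$. By (19),

$$\|x\|^2\le(1+o(1))(1-2\sqrt\zeta)^{-2}(1+\eta)\Phi.\tag{23}$$

Finally, $\widehat\theta^{\rm T}-\theta^*=\mathbf Z^+x+(c_0,0,\dots,0)^\intercal$, and $mc_0^2=o(\Phi)$ by (21). Apply Lemma 1(i) and take $\eta$ small in terms of $(\gamma,\delta)$. □

### B.4 Proof of Theorem 2

Fix $\delta\in(0,1)$. Let $u=(1+\delta)z/k_\gamma+\delta$ and $V=\Lambda(u)$, with $\alpha$ as in (2). Put $x_i=k_\gamma\varepsilon_i^2/n$ and $R=\bar k/k_\gamma$, so that $R\ge\sqrt L$ for large $n$.

We claim that, on the event $\{\Phi(\varepsilon)\ge nV\}$,

$$\sum_{i=1}^n\min(x_i,s)\ge k_\gamma\int_0^R\min(Ve^{-t},s)\,dt\qquad\text{for all }s>0.\tag{24}$$

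To see this, let $j$ be the number of $x_i$ exceeding $s$. The left side equals $js+k_\gamma T_j(\varepsilon)/n$. If $j>\bar k$, it is at least $k_\gamma Rs$, which suffices. If $j\le\bar k$, it is at least $k_\gamma(t_0s+Ve^{-t_0})$ with $t_0=j/k_\gamma$. Splitting the integral at $t_0$ then gives (24).

Integrate (24) using the identity

$$\log(1+\alpha x)=\int_0^\infty\min(x,s)\frac{\alpha^2}{(1+\alpha s)^2}\,ds.$$

This yields

$$\sum_{i=1}^n\log(1+\alpha x_i)\ge k_\gamma\{D(\alpha V)-D(\alpha Ve^{-R})\}.$$

Since $u=o(L)$, we have $\alpha\le2\sqrt u=o(R)$. Thus $D(\alpha Ve^{-R})\le\alpha Ve^{-R}\le e^{\alpha-R}\to0$.

By independence, $\mathbb E\prod_i(1+\alpha x_i)\le e^{\alpha k_\gamma}$. Markov's inequality gives, for large $n$,

$$\mathbb P\{\Phi(\varepsilon)\ge nV\}\le e^{-k_\gamma(u-o(1))}\le e^{-(1+\delta)z}.$$

Proposition 2, applied conditionally on $\varepsilon$, now gives $\mathcal R(\widehat\theta^{\rm T})\le(1+\delta)V$. Use (10) and let $\delta\downarrow0$. □

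## C Proofs of Results in Section 3

### C.1 Upper bound in Theorem 3

Fix $\delta\in(0,1/2)$, and let $\eta$ be small in terms of $(\gamma,\delta)$. Put

$$q'=(1-\delta)^2q,\qquad V=\Lambda_{\rm H}((z+1)/q'),\qquad t^2=nV/q',\qquad x^*=\psi_t(\varepsilon).$$

The variables $(x_i^*/t)^2$ are independent, lie in $[0,1]$, and have total mean at most $q'/V$. By Chernoff's bound,

$$\|x^*\|^2\le q't^2=nV\tag{25}$$

outside an event of probability at most $e^{-q'\Psi_{\rm H}(V)}=e^{-z-1}$.

Let $H=\{i:|\varepsilon_i|>\gamma t/4\}$ and $b=\varepsilon_{H^c}$. Under (25), $|H|\le16q/\gamma^2=o(m)$ and $\|b\|^2\le nV$. The $b_i$ are independent, with $|\mathbb Eb_i|\le4/(\gamma t)$ and $\mathbb Eb_i^2\le1$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives

$$\mathbb E\exp(s\mathbf 1^\intercal b-s^2\|b\|^2/2)\le\exp\{4n|s|/(\gamma t)+ns^2/2\}.$$

Take $s=\pm\sqrt{m/(nV)}$. Outside a further event of probability $2e^{-m}$, (25) implies

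$$|\mathbf 1^\intercal b|\le4n/(\gamma t)+2\sqrt{mnV}=o(n\sqrt V).$$

Condition on such an $\varepsilon$, and let $x=\varepsilon-\widehat\mu$. Then $x_{H^c}-b=-\widehat\mu_{H^c}$. For small $\eta$, we have $(1+\eta)\sqrt{q/k}\le1-\gamma/4$. By (9), w.o.p.,

$$\begin{aligned}F_q(\widehat\mu)&\ge(1-\eta)\|x\|+\frac{\|\widehat\mu_H\|_1+(\gamma/4)\|\widehat\mu_{H^c}\|_1}{\sqrt q}-2\eta\sqrt{nV}\\&\ge(1-\eta)\|x\|+\frac{\langle\widehat\mu,x^*\rangle}{t\sqrt q}-2\eta\sqrt{nV}.\end{aligned}$$

For $\mu^*=\varepsilon-x^*$, we have $\|\mu^*\|_1=\langle\mu^*,x^*\rangle/t$. By Lemma 1(ii), w.o.p.,

$$F_q(\mu^*)\le(1+\eta)\|x^*\|+\frac{\langle\mu^*,x^*\rangle}{t\sqrt q}.$$

Put $\rho=\|x^*\|/(t\sqrt q)\le1-\delta$. Since $F_q(\widehat\mu)\le F_q(\mu^*)$ and $\mu^*-\widehat\mu=x-x^*$, the Cauchy–Schwarz inequality gives

$$(1-\eta-\rho)\|x\|\le(1+\eta-\rho)\|x^*\|+2\eta\sqrt{nV}.$$

Thus $\|x\|\le\{1+4\eta/(\delta-\eta)\}\sqrt{nV}$.

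Now apply Lemma 1(i). The total failure probability is at most $e^{-z-1}+O(e^{-cm})\le e^{-z}$, so $\mathcal R(\widehat\theta^{(q)})\le(1+\delta)V$ for large $n$. Use (10) and let $\delta\downarrow0$. □

### C.2 Lower bound in Theorem 3 and proof of Theorem 4

We prove both results together, setting $q=k$ for Theorem 4. Fix $\delta\in(0,1/2)$, let $\eta$ be small in terms of $\delta$, and put $\lambda=\{(1+\eta)q\}^{-1/2}$.

**Step 1 (A common inequality).** W.o.p., every fit under consideration satisfies

$$\|\mathbf B(\varepsilon-\widehat\mu)\|+\lambda\|\widehat\mu\|_1\le\|\mathbf B\varepsilon\|.\tag{26}$$

For Theorem 3, this follows from $F_q(\widehat\mu)\le F_q(0)$.

For Theorem 4, take a Huber fit with any $\tau>0$, and define $\psi$ and $\widehat\mu$ as in Section 3.1. If $\psi=0$, then $\widehat\mu=0$ and (26) is trivial. Otherwise, $\widehat\mu$ minimizes $F_{\widehat q}$ with $\widehat q=(m/n)\|\psi\|^2/\tau^2$. The vector $\psi$ lies in the range of $\boldsymbol\Pi$ and satisfies $\|\psi\|_\infty\le\tau$. Lemma 2(i) thus gives $\widehat q\le(1+\eta)k$ simultaneously for all $\tau$, and (26) follows.

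**Step 2 (Equal outliers are not removed).** Condition on an error vector with exactly $N$ nonzero entries, all of the same magnitude, where $(1+\delta)q\le N\le5q$. Let $H$ be its support, and put $x=\varepsilon-\widehat\mu$.

Multiply (9), with $b=0$, by $(1+\eta)^{-3/2}$. Since $q\le k$, this gives

$$\|\mathbf Bx\|+\lambda\|\widehat\mu_{H^c}\|_1\ge(1-3\eta)\|x\|.$$

Also, $\|x\|\ge\langle x,\varepsilon\rangle/\|\varepsilon\|\ge\|\varepsilon\|-N^{-1/2}\|\widehat\mu_H\|_1$. By Lemma 1(ii), w.o.p. $\|\mathbf B\varepsilon\|\le(1+\eta)\|\varepsilon\|$. Inserting these bounds into (26) yields

$$(\lambda-N^{-1/2})\|\widehat\mu_H\|_1\le4\eta\|\varepsilon\|.$$

For small $\eta$, we have $\lambda\sqrt N\ge1+\delta/4$. Therefore $\|x\|\ge(1-16\eta/\delta)\|\varepsilon\|$.

Inequality (26) also gives $\|\boldsymbol\Pi x\|=o(\|\varepsilon\|)$ and $\|x\|_1=O(\sqrt q\,\|\varepsilon\|)=o(\sqrt n\,\|\varepsilon\|)$. Hence

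$$\|\mathbf Cx\|^2-\|\boldsymbol\Pi x\|^2\ge\|x\|^2-o(\|\varepsilon\|^2).$$

Each candidate $x$ is a function of $(\boldsymbol\Pi,\varepsilon)$. By Lemma 1(i) and a union bound over the $e^{o(m)}$ candidates, w.o.p. all of them satisfy

$$\|\widehat\theta-\theta^*\|^2\ge(1-\delta)\|\varepsilon\|^2/m.\tag{27}$$

**Step 3 (The error law).** Let the errors be i.i.d., taking each of the values $\pm a$ with probability $1/(2a^2)$ and the value zero otherwise. They have mean zero and variance one. We again pass to subsequences.

Suppose first that $z/q$ is bounded away from zero. Take

$$N=\lceil(1+\delta)q\rceil,\qquad V=\Lambda_{\rm H}((1-\delta)z/N),\qquad a^2=nV/N.$$

By Lemma 3 with $M=1$, exactly $N$ errors are nonzero with probability at least $e^{-(1-\delta)z-o(z)}$. This exceeds $2e^{-z}$ for large $n$, and on this event $\|\varepsilon\|^2=nV$. By (27), the inflation factor is at least $(1-\delta)V$. Use (10) and let $\delta\downarrow0$.

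Suppose instead that $z/q\to0$, and take $a^2=n/(3q)$. With probability tending to one, the number of nonzero errors lies in $[2q,5q]$ and $\|\varepsilon\|^2\ge(1-\delta)n$. By (27), the inflation factor is at least $(1-\delta)^2$. Since $\Lambda_{\rm H}(z/q)\to1$, letting $\delta\downarrow0$ completes the proof. □
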